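# Approximating the Best Snipping of a Hierarchical Decomposition Under the Variation of Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical decomposition can be turned into a flat clustering by choosing complete subtrees or, more generally, by deleting ("snipping") arbitrary edges. Navlakha et al. showed how to choose the complete subtrees that are closest to a set of known annotations in variation of information. We ask for the closest snipping, when each leaf has at most one annotation. This problem is NP-hard on binary trees, but it has an efficient approximation scheme. For any tree with $n$ leaves and any number of distinct annotations, a snipping within a factor $1+\varepsilon$ of optimal can be found in time $2^{2^{O(\varepsilon^{-1}\log(2/\varepsilon))}}n^{O(1)}$. If the Small-Set Expansion Hypothesis and the Exponential Time Hypothesis both hold, a doubly exponential dependence on $1/\varepsilon$ is unavoidable.

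## 1. Introduction

Trees built from interaction networks or from sequences are often flattened with the help of a few annotated leaves. The VI-Cut method of Navlakha, White, Nagarajan, Pop and Kingsford [14] does this by minimizing the variation of information (VI, [11]) between the clusters and the annotations. It searches over *node-cuts*, the clusterings in which every cluster is the full leaf set of a subtree.

One of the methods compared in [14] is the tree snipping of Dotan-Cohen et al. [6]. A *snipping* deletes any set of edges and takes the nonempty leaf sets of the resulting components as clusters. Every node-cut is a snipping. A snipping can also separate a group from another group nested inside it, which a node-cut cannot do without breaking up the outer group (Figure 1).

```
root  o-----o--/--o-----o--/--o-----o
      |     |     |     |     |     |
      ♣     ♣     ♠     ♠     ♦     ♦
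```

*Figure 1: Deleting the two marked edges recovers the annotations exactly. The best node-cut keeps the two ♦ leaves together, isolates the other four, and has VI equal to 2/3.*

In protein complex prediction, snipping gave higher recall than VI-Cut and lower precision [14]. The two methods differ both in the clusterings they allow and in the objective they optimize. It is natural to combine the larger search space of one with the objective of the other:

**Problem 1 (MIN-VI SNIP).** *Given a rooted tree $T$ in which each leaf has at most one annotation, find a snipping $C$ that minimizes $VI(C,D)$, where $D$ groups the annotated leaves by annotation and unannotated leaves are ignored.*

We write OPT for the minimum. The recurrence behind VI-Cut does not apply, because a cluster is no longer determined by its highest node. One node can be the top of exponentially many clusters, each with its own mixture of annotations.

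**Our contributions.** We determine the approximability of Problem 1. To our knowledge it has not been studied before.

**An approximation scheme.** Our algorithm, VI-Snip, returns a snipping with VI at most $(1+\varepsilon)\mathrm{OPT}$. Its running time is a function of $\varepsilon$ times a fixed polynomial in $n$ (Theorem 1). One fixed setting of its parameter gives VI at most $\mathrm{OPT}+O(\log(1+\mathrm{OPT}))$. The main step is to construct a short list of models that describe the clusters of *every* snipping with small total error. This gives a surrogate for VI that can be minimized by dynamic programming.

**Limits on improvement.** Problem 1 is NP-hard on binary trees and has no fully polynomial approximation scheme unless P = NP (Theorem 2). Under the Small-Set Expansion Hypothesis, some constant additive error is NP-hard to achieve. If the Exponential Time Hypothesis also holds, no approximation scheme runs in time $2^{2^{o(1/\varepsilon)}}n^{O(1)}$ (Theorem 3).

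### 1.1 Related work: partitioning annotated trees

The hardness results of [14] rely on leaves that carry several annotations. With one annotation per leaf, the node-cut problem is polynomial. The snipping algorithms of [6] count deleted edges or disagreeing leaves and do not optimize an entropy.

The closest well-studied problem is *convex recoloring*, which asks for the fewest annotation changes that make the annotations agree exactly with a snipping. Moran and Snir proved it NP-hard [12] and gave a 3-approximation on trees [13]. Bar-Yehuda et al. gave a $(2+\varepsilon)$-approximation [3], and Matsen and Gallagher used the problem to compare taxonomies with phylogenies [10]. These guarantees do not carry over to VI, where the cost of a misplaced leaf depends on the sizes of the groups involved. Lemma 1 adapts an idea from this literature, that disagreement is witnessed by crossing paths [2, 13].

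Cicalese et al. [5] study partitions of minimum entropy impurity without a tree constraint. Lange and Andres [9] study partitions of a tree with pairwise costs.

We also use three familiar devices. Bounding an entropy by the length of a code chosen from a list is standard in minimum description length methods [17]. Lemma 2 is a counting argument in the style of heavy-path decompositions [18]. Our reductions play a cluster-size penalty against a count of internal edges, as does the hardness proof for modularity [4].

## 2. Methods

### 2.1 Scoring a snipping

**Notation.** Logarithms are base 2, and $0\log 0=0$. We discard subtrees that contain no annotated leaf and suppress nodes with one child. This does not change the possible clusterings of the annotated leaves. Let $E$ be the set of remaining leaves and $n=|E|$. Let $d(e)$ be the annotation of leaf $e$, let $A(d)$ be the set of leaves with annotation $d$, and let $n_d=|A(d)|$. The set of leaves in the subtree of a node $v$ is $L(v)$.

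The *top* of a component is its highest node. Its *holes* are the nodes outside it whose parents are in it. Each hole is the top of another component.

**Prices.** The *count vector* $z=z(c)$ of a cluster $c$ has entries $z_d=|c\cap A(d)|$. The *price* of a leaf $e\in c$ with annotation $d$ is

$$p(e)=\log\frac{|c|}{z_d}+\log\frac{n_d}{z_d}.$$

Both terms are nonnegative. Since $VI(C,D)=H(D\mid C)+H(C\mid D)$, we have

$$Q(C):=n\cdot VI(C,D)=\sum_{e\in E}p(e).$$

If $p(e)<1$, then $z_d>|c|/2$ and $z_d>n_d/2$. If this holds for every leaf, then $C=D$. Hence $Q(C)$ is either 0 or at least 1.

For a nonnegative vector $z$ with sum $|z|$, define

$$g(z)=|z|\log|z|-2\sum_d z_d\log z_d=2\sum_d z_d\log\frac{|z|}{z_d}-|z|\log|z|. \tag{1}$$

The second form shows that $g$ is concave. Collecting prices by cluster gives

$$Q(C)=\sum_{c\in C}g(z(c))+\sum_d n_d\log n_d. \tag{2}$$

We use Gibbs' inequality in the following form. If $y_d>0$ on the support of $z$, and these $y_d$ sum to at most $Y$, then

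$$\sum_d z_d\log\frac{|z|}{z_d}\le\sum_d z_d\log\frac{Y}{y_d}. \tag{3}$$

### 2.2 Setting aside conflicting leaves

We first set aside a set $W$ of leaves so that the remaining annotations occupy disjoint parts of the tree. Those annotations can be counted exactly by dynamic programming. The set $W$ is small enough that we can afford a small error on each of its leaves.

**Lemma 1.** *In polynomial time one can find a set $W\subseteq E$ and node-disjoint connected subgraphs $T_d$ of $T$, possibly empty, such that $T_d$ contains $A(d)\setminus W$, and $|W|\le 2Q(C)$ for every snipping $C$.*

*Proof.* The nodes $v$ with $|L(v)\cap A(d)|>n_d/2$ form a path from the root. Let $o_d$ be its lowest node. Assign to each leaf $e$ the path from $e$ to $o_{d(e)}$. Two leaves *conflict* if their annotations differ and their paths share a node.

Let $W$ be the set of endpoints of a maximal matching in the conflict graph. Let $T_d$ be the union of the paths of the leaves in $A(d)\setminus W$. These paths all contain $o_d$, so $T_d$ is connected. By maximality, the $T_d$ are disjoint.

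Fix a snipping and a leaf $e$ with $p(e)<1$ and annotation $d$. Its component contains more than half of $A(d)$, so it contains a leaf of $L(o_d)$. If the component missed $o_d$, it would lie in the subtree of one child of $o_d$, which holds at most half of $A(d)$. Thus the component contains $o_d$ and the whole path of $e$.

Two conflicting leaves with prices below 1 would therefore share a cluster, and two different annotations would each be a strict majority of that cluster. This is impossible. So every matching edge has an endpoint of price at least 1. □

For a snipping $C$, a cluster $c$ and an annotation $d$, put

$$t_c=|c\cap W|,\qquad w_d=|c\cap W\cap A(d)|,\qquad u_d=z_d-w_d,\qquad N_d=|W\cap A(d)|.$$

The *restricted price* of a leaf $e\in c\cap W$ with annotation $d$ is

$$p'(e)=\log\frac{t_c}{w_d}+\log\frac{N_d}{w_d}.$$

Conditioning on membership in $W$ cannot increase an entropy. Hence $nH(D\mid C)\ge |W|\,H(D\mid C,\,e\in W)$, and likewise with $C$ and $D$ exchanged. Adding the two inequalities gives

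$$\sum_{e\in W}p'(e)\le Q(C). \tag{4}$$

### 2.3 A short list of reference distributions

Fix $\delta\le 1/2$ with $1/\delta$ an integer, and put $\lambda=\log(1/\delta)\ge1$. We need a rough estimate of the annotations in $c\cap W$ that does not require knowing $c$. We take it from a region of the tree that contains $c$ and is specified by at most two nodes.

**Regions.** A *region* is a set of the form $L(v)$ or $L(v)\setminus L(v')$. Let $\mu$ be a nonnegative weighting of the leaves. For a component $P$ with top $v$, let $v'$ be a hole maximizing $\mu(L(v'))$, and put $\Lambda(P)=L(v)\setminus L(v')$. If $P$ has no hole, put $\Lambda(P)=L(v)$. In both cases $\Lambda(P)$ contains the leaves of $P$.

**Lemma 2.** *For every snipping and every $\tau>0$, at most $2\mu(E)/\tau$ components satisfy $\mu(\Lambda(P))\ge\tau$.*

*Proof.* For the top $v$ of a component $P$, let $f(v)$ count such components in the subtree of $v$. If $\mu(L(v))<\tau$, then $f(v)=0$. Otherwise we show by induction that $f(v)\le 2\mu(L(v))/\tau-1$. Let $k$ be the number of holes of $P$ whose subtrees have weight at least $\tau$.

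- If $k=0$, then $f(v)\le1$.
- If $k\ge2$, then $f(v)\le 1+2\mu(L(v))/\tau-k$.
- If $k=1$, that hole is $v'$, and $f(v)\le 2\mu(L(v'))/\tau-1+\mu(\Lambda(P))/\tau$.

Each bound implies the claim. Apply it at the root. □

**Weights.** A leaf with a small restricted price lies in a cluster with $t_c$ close to $N_d$. We therefore weight leaves by scale. For each integer $0\le i\le\log n$, let

$$\mu_i(e)=\bigl(1+\bigl|\,i-\lfloor\log N_{d(e)}\rfloor\,\bigr|\bigr)^{-2}\quad(e\in W),$$

and let $\mu_i(e)=0$ for $e\notin W$. Then $\sum_i\mu_i(E)\le(\pi^2/3-1)|W|\le2.3|W|$.

Let $\mathcal F$ consist of the zero vector and all distributions

$$\phi_d=\frac{\mu_i(\Lambda\cap A(d))}{\mu_i(\Lambda)},$$

where $i$ ranges over the scales and $\Lambda$ over the regions with $\mu_i(\Lambda)>0$. The list has $O(n^2\log n)$ members.

**Lemma 3.** *For every snipping, one can assign to each cluster $c$ a vector $\phi^c\in\mathcal F$ and a number $\xi_c\ge0$ such that $\sum_c t_c\xi_c\le14\delta|W|$ and the following holds. For each $e\in c\cap W$ with annotation $d$, the ratio $\rho(e)=w_d/(t_c\phi^c_d)$ is finite and satisfies*

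$$\log\rho(e)\le\lambda+2\log(2+p'(e))+\xi_c. \tag{5}$$

*Proof.* If $t_c=0$, take $\phi^c=0$ and $\xi_c=0$. Otherwise let $i=\lfloor\log t_c\rfloor$, and let $\Lambda$ be the region of the component of $c$ under the weighting $\mu_i$. Define $\phi^c$ from $i$ and $\Lambda$, and put

$$\xi_c=\max\{0,\ \log(\delta\mu_i(\Lambda)/2^i)\}.$$

The quantity $p'(e)$ is the sum of two nonnegative terms whose difference is $\log t_c-\log N_d$. So $|\log t_c-\log N_d|\le p'(e)$, and $\mu_i(e)\ge(2+p'(e))^{-2}$. All $w_d$ leaves of $c\cap W\cap A(d)$ lie in $\Lambda$ and have the same weight. Hence

$$\rho(e)\le(2+p'(e))^2\,\mu_i(\Lambda)/2^i,$$

which gives (5).

By Lemma 2, for $x>0$, at most $2\delta\mu_i(E)2^{-i-x}$ clusters of scale $i$ have $\xi_c\ge x$. Integrating over $x$ and using $t_c<2^{i+1}$, we see that these clusters contribute at most $4\delta\mu_i(E)/\ln2$ to $\sum_c t_c\xi_c$. The sum over $i$ is at most $14\delta|W|$. □

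### 2.4 A surrogate score

The estimate in Lemma 3 is too rough for annotations that are common in a cluster, so we guess their frequencies. Each remaining leaf of $W$ will turn out to have a large restricted price or a large $\xi_c$, either of which pays for its error.

**Models.** Put $\theta=\delta^{7/\delta}$. A *model* $M$ consists of:

- an annotation $d_0$;
- a vector $\phi\in\mathcal F$, which determines the set $B=\{d\ne d_0:\phi_d\ge\theta\}$;
- numbers $a_d$ for $d\in B$, each a nonnegative integer multiple of $\delta\theta$, with $\sum_{d\in B}a_d\le1+\delta$.

Annotations outside $B\cup\{d_0\}$ are called *rare*. Since $|B|\le1/\theta$, the number of models is at most

$$2^{3/(\delta\theta)}\cdot O(n^3\log n). \tag{6}$$

Given a model and a cluster $c$, write $s=|c|$, $s'=s-z_{d_0}$ and $t=t_c$. For $e\in c$ with annotation $d$, define an estimated count

$$y(e)=\begin{cases}
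z_{d_0}&d=d_0&\text{(case I)}\\
a_ds'&d\in B&\text{(case II)}\\
\delta t\phi_d&d\text{ rare},\ e\in W&\text{(case III)}\\
u_d&d\text{ rare},\ e\notin W&\text{(case IV).}
\end{cases}$$

Put

$$Y=z_{d_0}+s'\sum_{d\in B}a_d+\delta t+\sum_{d\text{ rare}}u_d,
\qquad
\hat g_M(c)=2\sum_{e\in c}\log\frac{Y}{y(e)}-s\log s,$$

with $\hat g_M(c)=\infty$ if some $y(e)$ is zero. Finally, let $\hat g(c)=\min_M\hat g_M(c)$ and

$$\hat Q(C)=\sum_{c\in C}\hat g(c)+\sum_d n_d\log n_d.$$

**Proposition 1.** *Every snipping $C$ satisfies*

$$Q(C)\le\hat Q(C)\le(1+133\delta)\,Q(C).$$

*For $\delta=1/2$, it also satisfies $\hat Q(C)\le Q(C)+59\,n\log(1+Q(C)/n)$.*

*Proof.* **Lower bound.** Take any model with $\hat g_M(c)$ finite. Let $y_d$ be the largest value of $y(e)$ on $c\cap A(d)$. These numbers sum to at most $Y$, so (1) and (3) give $\hat g_M(c)\ge g(z(c))$.

**Choice of model.** For the upper bounds, let $d_0$ be a most frequent annotation in $c$, and let $\phi=\phi^c$. Let $a_d$ be $z_d/s'$ rounded up to a multiple of $\delta\theta$, or 0 if $s'=0$. Rounding adds at most $\delta$ in total. So this is a model, and $Y\le s+\delta(s'+t)$.

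Every leaf of $c$ whose annotation is not $d_0$ has price at least 1. Writing $s'_c$ for the value of $s'$ in cluster $c$, we get

$$\sum_c s'_c\le Q(C). \tag{7}$$

**Error in one cluster.** By (1),

$$\tfrac12\bigl(\hat g_M(c)-g(z(c))\bigr)=s\log\frac Ys+\sum_{e\in c}\log\frac{z_{d(e)}}{y(e)}.$$

The first term is at most $1.5\delta(s'+t)$. Leaves in cases I and II contribute at most 0 to the sum. A rare annotation $d$ contributes

$$u_d\log\frac{z_d}{u_d}+w_d\log\frac{z_d}{w_d}+w_d\log\frac{w_d}{\delta t\phi_d}.$$

Apply (3) to the vector $(u_d,w_d)$ with weights $(1-\delta,\delta)$. Since $\log\frac1{1-\delta}\le2\delta$, the first two terms total at most $2\delta u_d+\lambda w_d$. With $\ell(e)=\log\rho(e)+2\lambda$, we obtain

$$\tfrac12\bigl(\hat g_M(c)-g(z(c))\bigr)\le3.5\delta s'+1.5\delta t+\sum_{e\text{ in case III}}\ell(e). \tag{8}$$

**Leaves in case III.** By (5),

$$\ell(e)\le3\lambda+2\log(2+p'(e))+\xi_c. \tag{9}$$

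The inequality $2\log x\le x+1$, applied to $x=\delta(2+p'(e))$, gives $2\log(2+p'(e))\le4\lambda+\delta p'(e)$. Thus

$$\ell(e)\le7\lambda+\delta p'(e)+\xi_c.$$

On the other hand, $\phi_d<\theta$ because $d$ is rare. Therefore

$$p'(e)\ge\log\frac{t}{w_d}=\log\frac1{\phi_d}-\log\rho(e)\ge\frac{7\lambda}{\delta}-\ell(e).$$

So $7\lambda\le\delta p'(e)+\delta\ell(e)$. Substituting this into the previous bound and using $\delta\le1/2$ gives

$$\ell(e)\le4\delta p'(e)+2\xi_c.$$

**Summation.** Sum (8) over the clusters, and use (4), (7) and Lemmas 1 and 3:

$$\tfrac12(\hat Q-Q)\le3.5\delta Q+1.5\delta|W|+4\delta Q+28\delta|W|\le66.5\,\delta Q.$$

For the last claim let $\delta=1/2$ and $V=Q/n$. Now (9) reads $\ell(e)\le5+2\log(1+p'(e)/2)+\xi_c$. By (4) and Jensen's inequality over all $n$ leaves, taking $p'=0$ outside $W$, we have $\sum_{e\in W}\log(1+p'(e)/2)\le n\log(1+V)$. Hence (8) gives

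$$\tfrac12(\hat Q-Q)\le1.75\sum_c s'_c+12.75|W|+2n\log(1+V).$$

Both $\sum_c s'_c$ and $|W|/2$ are at most $n\min(1,V)\le n\log(1+V)$. The right side is therefore at most $29.25\,n\log(1+V)$. □

### 2.5 Finding the snipping with the best surrogate score (VI-Snip)

**Decomposing the score.** Fix a model $M$. Let $k_1,\dots,k_4$ be the numbers of leaves of $c$ in cases I to IV, and put $\kappa=(k_1,k_2,k_3,k_4,t)$. These counters determine $s$, $s'$ and $Y$. We can write

$$\hat g_M(c)=\Phi_M(\kappa)+\sum_{e\in c}\omega_M(e)-2\sum_{d\text{ rare}}u_d\log u_d, \tag{10}$$

where

$$\Phi_M(\kappa)=2s\log Y-s\log s-2k_1\log k_1-2k_2\log s'-2k_3\log t.$$

Here $\omega_M(e)$ is $-2\log a_{d(e)}$ in case II, $-2\log(\delta\phi_{d(e)})$ in case III, and 0 otherwise. Terms with coefficient zero are omitted, so an empty component has score 0. Only the last sum in (10) appears to need a counter for each annotation. By Lemma 1, one such counter at a time is enough.

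**The table.** Let $\mathrm{Best}(v)$ be the minimum of $\sum_c\hat g(c)$ over snippings of the subtree of $v$. In such a snipping, call the component containing $v$ *open* and the others *closed*.

The *state* of the snipping under $M$ is $(\kappa,u)$. The vector $\kappa$ holds the counters of the open component. If $v\in T_d$ for a rare annotation $d$, then $u$ is the count $u_d$ of the open component. Otherwise $u=0$.

The *value* of the snipping is the sum of:

- $\hat g(c)$ over the closed clusters;
- $\omega_M(e)$ over the leaves of the open component;
- $-2u_d\log u_d$ over the rare annotations $d$ with $v\notin T_d$, where $u_d$ is counted in the open component.

For each $v$, $M$ and state, the table stores the least finite value attained, if there is one.

**The recurrence.** At a leaf $e$, the state is determined and the value is $\omega_M(e)$. At an internal node $v$, start from the zero state with value 0 and process the children one at a time. For a child $x$ there are two choices.

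1. Delete the edge to $x$ and add $\mathrm{Best}(x)$ to the value.
2. Keep the edge, choose a state $(\kappa_x,u_x)$ of $x$, and add its counters and its stored value. If $x$ and $v$ lie in the same $T_d$, add $u_x$ to $u$. Otherwise add $-2u_x\log u_x$ to the value.

The second choice is correct because each $T_d$ is connected. If $T_d$ contains $x$ but not $v$, it lies entirely in the subtree of $x$, so its count is final. If it contains $v$ but not $x$, it has no leaf in the subtree of $x$. If it contains neither, it either lies below $x$, where its count has already been charged, or misses that subtree.

By (10), $\mathrm{Best}(v)$ is the minimum, over models and states, of the stored value plus $\Phi_M(\kappa)-2u\log u$. Backtracking from the root yields a snipping that minimizes $\hat Q$. There are $O(n^6)$ states per node and model, so the time per model is a fixed polynomial in $n$. One further counter allows the number of clusters to be prescribed.

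## 3. Results and Discussion

### 3.1 Snippings can match annotations far better than node-cuts

The *caterpillar* on a word is a path, rooted at its first node, with one pendant leaf at each node. The leaves are annotated by the letters of the word in order.

Extend Figure 1 to $\sqrt n$ annotations, each on $\sqrt n$ consecutive leaves. Then $\mathrm{OPT}=0$. A node-cut consists of singletons and one final segment, say of $xn$ leaves. Each singleton has price $\frac12\log n$, and each leaf of the segment has price at least $\log(x\sqrt n)$. Every node-cut therefore has VI at least

$$\tfrac12\log n+x\log x\ \ge\ \tfrac12\log n-0.54.$$

This gap is essentially the largest possible. In any tree, the single cluster and the all-singleton clustering are node-cuts, and their distances to $D$ sum to $\log n$.

### 3.2 VI-Snip comes arbitrarily close to the optimum

**Theorem 1.** *Let $T$ be any rooted tree with $n$ leaves, each with at most one annotation.*

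*(a) For every $\varepsilon\in(0,1]$, a snipping with VI at most $(1+\varepsilon)\mathrm{OPT}$ can be found deterministically in time $2^{2^{O(\varepsilon^{-1}\log(2/\varepsilon))}}n^{O(1)}$, after a linear-time pass over $T$.*

*(b) A snipping with VI at most $\mathrm{OPT}+60\log(1+\mathrm{OPT})$ can be found in polynomial time.*

*Both statements also hold when the number of clusters of annotated leaves is prescribed and OPT is the minimum under that constraint.*

*Proof.* Let $Q^*=n\cdot\mathrm{OPT}$. Each candidate value in the dynamic program is a sum of $O(n)$ integer multiples of logarithms of rationals. Evaluating these to sufficient precision, we find a snipping whose $\hat Q$ is within an additive $\varepsilon/2$ of the minimum.

For (a), take $1/\delta=\lceil266/\varepsilon\rceil$. By Proposition 1, the output satisfies $Q\le(1+\varepsilon/2)Q^*+\varepsilon/2$. If $Q^*\ge1$, this is at most $(1+\varepsilon)Q^*$. If $Q^*=0$, then $Q<1$, so $Q=0$. The running time follows from (6), since $1/(\delta\theta)=2^{O(\delta^{-1}\log(1/\delta))}$.

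For (b), take $\delta=1/2$ and $\varepsilon=1$, and use the second bound of Proposition 1. The case $Q^*=0$ is handled as before. If $Q^*\ge1$, then $n\log(1+\mathrm{OPT})\ge1$, which absorbs the rounding error.

Proposition 1 holds for every snipping, so the same argument applies when the number of clusters is prescribed. □

Since VI never exceeds $\log n$, the additive error in (b) is $O(\log\log n)$.

### 3.3 The form of the guarantee is close to the best possible

The following theorems are proved in the appendix.

**Theorem 2.** *MIN-VI SNIP is NP-hard on binary trees. Unless P = NP, it has no approximation scheme with running time polynomial in $n$ and $1/\varepsilon$.*

The *Small-Set Expansion Hypothesis* (SSEH, [15]) says that for every $\eta>0$ there is an $\alpha>0$ for which the following task is NP-hard. Given a regular graph, distinguish the case that some set containing an $\alpha$ fraction of the vertices has edge expansion at most $\eta$ from the case that all such sets have edge expansion at least $1-\eta$. The *Exponential Time Hypothesis* (ETH, [8]) implies that 3-SAT with $\nu$ variables cannot be solved in time $2^{o(\nu)}$.

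**Theorem 3.** *Assume SSEH. There is a constant $\gamma>0$ such that finding a snipping with VI at most $\mathrm{OPT}+\gamma$ is NP-hard on binary trees. If ETH also holds, no $(1+\varepsilon)$-approximation scheme runs in time $2^{2^{o(1/\varepsilon)}}n^{O(1)}$.*

Under these two hypotheses, Theorem 1(a) is optimal up to a logarithmic factor in the upper exponent.

## 4. Conclusion

Allowing arbitrary edge deletions makes the problem solved by VI-Cut NP-hard, even with a single annotation per leaf. The optimum can still be approximated to any relative accuracy, with a polynomial whose degree depends neither on the accuracy nor on the number of annotations.

The constants and the degree in VI-Snip are large, and we make no claim about its practical performance. Two quantitative gaps remain. One is the factor $\log(1/\varepsilon)$ between Theorems 1 and 3. The other is whether some constant additive error can be achieved in polynomial time.

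## Appendix: Proofs of Theorems 2 and 3

Both proofs use one construction. Euler's number is written $\mathrm e$.

**The construction.** Let $G$ be a loopless graph on vertices $1,\dots,N$ with maximum degree $\Delta\ge1$. Parallel edges are allowed. Write $\mathrm{in}(S)$ and $\mathrm{out}(S)$ for the numbers of edges inside and leaving a vertex set $S$. Fix integers $\sigma\ge2\Delta$ and $R\ge2$.

Create one annotation for each vertex and one for each edge. Let the vector $b_i$ have entry 1 for each edge at $i$ and entry $\sigma-\deg(i)$ for vertex $i$. Thus $|b_i|=\sigma$.

The *skeleton* is the caterpillar on the word $(1\,2\cdots N)^R$. We call its leaves *blocks*, and a block of type $i$ carries the vector $b_i$. The *value* of a snipping of the skeleton is the sum, over its clusters, of $g$ applied to the total vector of the cluster. For $r\ge1$, define

$$\Gamma(r)=\max_{S}\ r\Bigl(\sigma|S|\log\frac r{|S|}+4\,\mathrm{in}(S)\Bigr),$$

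where $S=\emptyset$ contributes 0.

**Lemma 4.** *The minimum value of a snipping of the skeleton is $R\sum_i g(b_i)-\Gamma(R)$.*

*Proof.* Define the *gain* of a cluster with $r_i$ blocks of type $i$ to be $\sum_i r_ig(b_i)-g(\sum_i r_ib_i)$. We must show that the largest total gain is $\Gamma(R)$. From (1),

$$g(rz)=r\,g(z)-r|z|\log r,\qquad
g\Bigl(\sum_{i\in S}b_i\Bigr)=\sum_{i\in S}g(b_i)+\sigma|S|\log|S|-4\,\mathrm{in}(S). \tag{11}$$

So a cluster with $r$ blocks of each type in $S$, and no others, has the gain that appears in the definition of $\Gamma(r)$. Detaching all blocks with types outside a maximizing set $S$ therefore achieves total gain $\Gamma(R)$.

The gain is convex in $(r_1,\dots,r_N)$, so on a box it is maximized at a vertex. A cluster $c$ with $r_c=\max_i r_i$ thus gains at most $\Gamma(r_c)$.

The function $\Gamma$ is nonnegative, and it is convex as a maximum of convex functions. Also $\Gamma(1)=0$, because $4\,\mathrm{in}(S)\le\sigma|S|\le\sigma|S|\log|S|$ when $|S|\ge2$, and $\mathrm{in}(S)=0$ when $|S|=1$. Hence $\Gamma(r)\le\frac{r-1}{R-1}\Gamma(R)$ for $1\le r\le R$.

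Clusters with $r_c\ge2$ occupy disjoint intervals of the path, each with at least $(r_c-1)N+1$ nodes. Therefore $\sum_c(r_c-1)\le R-1$, and the total gain is at most $\Gamma(R)$. □

Put $m=NR\sigma$ and $K=m^9$. For each $i$, fix a word with letter counts $b_i$. Replace every block of type $i$ by the caterpillar on $K$ consecutive copies of this word. The result is a binary tree $T$ with $n=Km=m^{10}$ leaves, each with one annotation. There are at most $m$ distinct annotations.

**Lemma 5.** *For this tree,*

$$\mathrm{OPT}=\beta-\frac1N\max_S\Bigl(|S|\log\frac R{|S|}+\frac{4\,\mathrm{in}(S)}\sigma\Bigr)+O(m^{-2}),$$

*where $\beta=\frac Rm\sum_i g(b_i)-\log K+\frac1n\sum_d n_d\log n_d$.*

*Proof.* Let $G_0$ be the minimum in Lemma 4. By (2), it suffices to show that the minimum of $\sum_c g(z(c))$ over snippings of $T$ is $KG_0-n\log K+O(m^3\sqrt n)$. The upper bound follows from (11), by deleting only edges of the skeleton.

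For the lower bound we first show that

$$g(z')\ge g(z)-2m\sqrt n\qquad\text{whenever }0\le z'\le z\text{ and }|z|\le n. \tag{12}$$

By concavity, we may assume that $z'$ is obtained by setting the coordinates of $z$ in some set $J$ to zero. Then

$$g(z)-g(z')\le\sum_{d\in J}z_d\log\frac{\mathrm e\,n}{z_d^2}.$$

Each of these at most $m$ terms is at most $2\sqrt n$, which proves (12).

Next put $\zeta_i=g(Kb_i)/(K\sigma)$. The entropy of $b_i/\sigma$ lies between 0 and $\log\sigma$, so (1) gives

$$-\log n\le\zeta_i\le-\log(K/\sigma)\le0.$$

Concavity and $g(0)=0$ give $g(kb_i)\ge k\sigma\zeta_i$ for $0\le k\le K$.

Now fix any snipping of $T$. A leaf whose own edge is deleted contributes $g=0$. The deleted edges divide the path of each inserted caterpillar into intervals. In the $j$th caterpillar, of type $i(j)$, let $h_j\ge0$ be the number of path nodes still connected to the skeleton path. Put $k_j=\lceil h_j/\sigma\rceil$.

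Consider any other interval, with $h$ nodes, in a caterpillar of type $i$. Its cluster has a count vector $z'$ with $|z'|\le h$ and $z'\le\lceil h/\sigma\rceil b_i$.

- If $h\le K/\sigma$, then $g(z')\ge-|z'|\log|z'|\ge h\zeta_i$.
- If $h>K/\sigma$, then (12) gives $g(z')\ge h\zeta_i-\sigma\log n-2m\sqrt n$. There are at most $NR\sigma^2\le m^2$ such intervals in $T$.

Apart from these error terms, the detached intervals of caterpillar $j$ contribute at least

$$(K\sigma-h_j)\zeta_{i(j)}\ge(1-k_j/K)\,g(Kb_{i(j)})-\sigma\log n.$$

At most $m$ components $P$ meet the skeleton path. Write $j\in P$ if caterpillar $j$ hangs from a skeleton node in $P$. The count vector of $P$ is at most $\sum_{j\in P}k_jb_{i(j)}$, so (12) applies to it as well. With $\alpha_j=k_j/K$, we obtain

$$\sum_c g(z(c))\ge\sum_P g\Bigl(\sum_{j\in P}\alpha_jKb_{i(j)}\Bigr)+\sum_j(1-\alpha_j)\,g(Kb_{i(j)})-O(m^3\sqrt n).$$

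The two sums on the right form a concave function of $\alpha\in[0,1]^{NR}$, so their minimum is attained at a vertex. There they equal the value of a snipping of the skeleton with every vector multiplied by $K$. By (11), this is at least $KG_0-n\log K$. □

**Proof of Theorem 2.** We reduce from CLIQUE [7]. Given a simple graph $G$ with at least one edge and an integer $2\le k\le N$, take $\sigma=14N^3$, and let $R$ be the integer nearest to $\mathrm ek$. Then $|R/\mathrm e-k|<0.19$.

The function $F(x)=x\ln(R/x)$ is concave, with derivative $\ln(R/\mathrm e)-\ln x$. Concavity of $\ln$ gives

$$\int_k^{k+1}\ln x\,dx\ge\ln\sqrt{k(k+1)}\ge\ln(k+0.4),\qquad
\int_{k-1}^k\ln x\,dx\le\ln(k-0.5).$$

Consequently,

$$F(k)-F(k+1)\ge\ln\frac{k+0.4}{k+0.19}\ge\frac1{7k},\qquad
F(k)-F(k-1)\ge\ln\frac{k-0.19}{k-0.5}\ge\frac1{7k}.$$

Thus $|S|\log(R/|S|)$ is smaller by at least $1/(7k)$ at every size other than $k$. Since $0\le4\,\mathrm{in}(S)/\sigma<1/(7N)$, the maximum in Lemma 5 is attained at $|S|=k$. It follows that

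$$\mathrm{OPT}=\beta-\frac kN\log\frac Rk-\frac4{N\sigma}\max_{|S|=k}\mathrm{in}(S)+O(m^{-2}).$$

We have $4/(N\sigma)>1/m$, and $\beta$ can be computed to the required precision in polynomial time. For large $m$, knowing OPT to within $1/(3m)$ therefore decides whether $G$ has a $k$-clique. Because $\mathrm{OPT}\le\log n$, an approximation scheme run with $\varepsilon=1/(3m\log n)$ would provide this accuracy. □

**Proof of Theorem 3.** We use a result of Raghavendra, Steurer and Tulsiani [16, Theorem 3.5 and Corollary 3.6], in the form for regular graphs stated in [1, Conjecture 2.19 with $q=2$, and Remarks 2.20 and 2.21]. Under SSEH, there are constants $0<\eta_1<\eta_2\le1/10$ for which it is NP-hard to distinguish the following cases for a $\Delta$-regular graph on $N$ vertices.

- *Yes:* some $S$ with $|S|=N/2$ has $\mathrm{out}(S)\le\eta_1N\Delta/2$.
- *No:* every $S$ with $N/10\le|S|\le9N/10$ has $\mathrm{out}(S)\ge\eta_2N\Delta/2$.

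Take $\sigma=2\Delta$, and let $R$ be the integer nearest to $\mathrm eN/4$. Regularity gives $4\,\mathrm{in}(S)/\sigma=|S|-\mathrm{out}(S)/\Delta$. With $\psi(x)=x\log\frac{\mathrm e}{2x}$, Lemma 5 becomes

$$\beta-\mathrm{OPT}=\max_S\Bigl(\psi\Bigl(\frac{|S|}N\Bigr)-\frac{\mathrm{out}(S)}{N\Delta}\Bigr)+O(1/N).$$

The function $\psi$ is concave and is maximized at $1/2$, where it exceeds $0.72$. On $[0,0.1]\cup[0.9,1]$ it is below $0.54$. The maximum over $S$ is therefore at least $\psi(1/2)-\eta_1/2$ in the Yes case, and at most $\psi(1/2)-\eta_2/2$ in the No case. For large $N$, additive error $\gamma=(\eta_2-\eta_1)/5$ distinguishes the two cases.

Composing the reductions maps a 3-SAT formula with $\nu$ variables to a tree with $n\le\nu^{a}$ leaves, for some constant $a$. Since $\mathrm{OPT}\le\log n$, a $(1+\varepsilon)$-approximation with $\varepsilon=\gamma/(a\log\nu)$ has additive error at most $\gamma$. A running time of $2^{2^{o(1/\varepsilon)}}n^{O(1)}$ would then solve 3-SAT in time $2^{\nu^{o(1)}}$, contradicting ETH. □

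## References

[1] P. Austrin, T. Pitassi, and Y. Wu. Inapproximability of treewidth, one-shot pebbling, and related layout problems. arXiv:1109.4910, 2011.

[2] E. H. Bachoore and H. L. Bodlaender. Convex recoloring of leaf-colored trees. Technical Report UU-CS-2006-010, Utrecht University, 2006.

[3] R. Bar-Yehuda, I. Feldman, and D. Rawitz. Improved approximation algorithm for convex recoloring of trees. *Theory of Computing Systems*, 43, 2008.

[4] U. Brandes, D. Delling, M. Gaertler, R. Görke, M. Hoefer, Z. Nikoloski, and D. Wagner. On modularity clustering. *IEEE Transactions on Knowledge and Data Engineering*, 20(2), 2008.

[5] F. Cicalese, E. Laber, and L. Murtinho. New results on information theoretic clustering. In *ICML*, 2019.

[6] D. Dotan-Cohen, A. A. Melkman, and S. Kasif. Hierarchical tree snipping: clustering guided by prior knowledge. *Bioinformatics*, 23(24):3335–3342, 2007.

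[7] M. R. Garey and D. S. Johnson. *Computers and Intractability*. W. H. Freeman, 1979.

[8] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4), 2001.

[9] J.-H. Lange and B. Andres. Decomposition of trees and paths via correlation. arXiv:1706.06822, 2017.

[10] F. A. Matsen and A. Gallagher. Reconciling taxonomy and phylogenetic inference: formalism and algorithms for describing discord and inferring taxonomic roots. arXiv:1109.5423, 2011.

[11] M. Meilă. Comparing clusterings—an information based distance. *Journal of Multivariate Analysis*, 98(5):873–895, 2007.

[12] S. Moran and S. Snir. Convex recolorings of strings and trees: definitions, hardness results and algorithms. *Journal of Computer and System Sciences*, 74(5), 2008.

[13] S. Moran and S. Snir. Efficient approximation of convex recolorings. *Journal of Computer and System Sciences*, 73(7), 2007.

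[14] S. Navlakha, J. White, N. Nagarajan, M. Pop, and C. Kingsford. Finding biologically accurate clusterings in hierarchical decompositions using the variation of information. In *RECOMB*, 2009.

[15] P. Raghavendra and D. Steurer. Graph expansion and the unique games conjecture. In *STOC*, 2010.

[16] P. Raghavendra, D. Steurer, and M. Tulsiani. Reductions between expansion problems. arXiv:1011.2586, 2010.

[17] J. Rissanen. Modeling by shortest data description. *Automatica*, 14(5), 1978.

[18] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26(3), 1983.
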